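# Doubly Exponential Precision in 1-clock Robust Weighted Timed Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust value of a weighted timed game (WTG) is the limit, as $p\to0$, of the weight that Min can guarantee when Max may lengthen each of her delays by up to $p$. Bertrand, Gautrin and Parreaux recently studied this limit for 1-clock WTGs with a bounded clock and no state of value $-\infty$. We determine how small $p$ must be before the limit is approached. We construct games in this class, with $O(n)$ locations and integer constants $O(n^2)$, whose exact and robust values are $0$, but whose value is $1$ for every $p$ between $2^{-2^n}$ and $1$. No deadlock is involved. Conversely, in every game of the class, a finite robust value at clock valuation $0$ is approached at least linearly in $p$, with an at most doubly exponential constant. In the worst case, exponentially many bits of timing precision are therefore necessary and sufficient.

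## 1 Introduction

**Weighted Timed Games.** In a weighted timed game, two players move through a timed automaton. Player Min wants to reach a target while paying as little as possible for the transitions taken and the time spent in locations. Player Max opposes her. The value problem is undecidable with two clocks [7]. With one clock it is decidable, as was shown first for non-negative weights [2, 9] and then for arbitrary weights [4, 11]. Fearnley, Ibsen-Jensen and Savani [6] proved it PSPACE-hard. They also gave acyclic games, with transition weights $2^{-i}$, whose value functions have exponentially many pieces.

**Robustness.** A physical controller cannot realise a delay exactly, which has motivated perturbed semantics since the work of Puri [12]. In the conservative semantics, Max may add up to $p$ to each delay of Min, and the robust value is the limit of the resulting values as $p\to0$. Such limit problems are undecidable in general [3, 8], and decidable for acyclic and divergent games [10].

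Bertrand, Gautrin and Parreaux [1] treat 1-clock games with a bounded clock and no state of value $-\infty$. They identify the deadlocks that perturbations create and encode them in a *copy game*. Once these deadlocks are accounted for, the robust and exact values agree.

A limit is useful to a designer only if it is approached at an attainable precision. The perturbation bound in [1] is expressed through the length of near-optimal plays, which is not estimated there. One could hope that, with one clock and no deadlocks, polynomially many bits of precision would do.

**Contribution.** We show that exponentially many bits can be required, even when all constants are written in unary (Theorem 2). Until $p$ is doubly exponentially small, Min pays a weight $h$ of our choice instead of the robust value $0$. The same games force plays of doubly exponential length in the exact semantics (Corollary 9). So no refinement of the analysis in [1] can make its perturbation bound, or its bound on play lengths, singly exponential. To our knowledge, no doubly exponential lower bound on either quantity was known for one clock.

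We then prove that a doubly exponentially small $p$ always suffices under the two assumptions of [1] (Theorem 3). The copy game needs a correction when Max has strict guards (Example 10), so we work with a variant of it.

## 2 Robust Weighted Timed Games

**Definition 1.** A *1-clock WTG* has finitely many locations, each of which is a location of Min, a location of Max, or a target. It has finitely many transitions. Each transition has a source, a destination and a *guard*, which is an interval with integer bounds, and it may reset the clock. Locations and transitions carry integer weights. The weight of a location is called its *rate*.

Fix $p\ge0$. In a configuration $(\ell,x)$, the owner of $\ell$ picks a transition from $\ell$, with guard $I$, and a valuation $x_1\ge x$.

- If the owner is Max, we require $x_1\in I$, and the transition fires at $x'=x_1$.
- If the owner is Min, we require $[x_1,x_1+p]\subseteq I$, and Max picks the firing valuation $x'\in[x_1,x_1+p]$.

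The move costs the weight of the transition plus $x'-x$ times the rate of $\ell$. The clock then holds $x'$, or $0$ after a reset. A play that reaches a target stops, and its weight is the sum of its costs. Infinite plays have weight $+\infty$. So do plays that end in a *deadlock*, that is, a non-target configuration without moves.

Let $\mathsf{rVal}^p(\ell,x)$ be the infimum of the weights that Min can guarantee. It is non-decreasing in $p$. The *exact value* is $\mathsf{Val}=\mathsf{rVal}^0$, and the *robust value* is $\mathsf{rVal}^{0^+}=\lim_{p\downarrow0}\mathsf{rVal}^p$. These are the definitions of [1].

We use dynamic programming in its usual form. A value does not change if the play is stopped, after one move or on first reaching a given configuration, and the value of the current configuration is then paid.

Call a 1-clock WTG *standard* if it meets the two assumptions of [1]: all guards lie in some interval $[0,M]$, and no configuration has exact value $-\infty$.

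**Theorem 2.** For all integers $n,h\ge1$ there is a standard WTG $\mathcal G_{n,h}$, with a location $\ell_0$, such that:

1. It has $O(n)$ locations and transitions, and closed guards with bounds $O(n)$. One transition has weight $h$, and all other weights are $O(n^2)$ in absolute value.
2. For $0\le p\le1$, no deadlock is reachable from $(\ell_0,0)$.
3. $\mathsf{Val}(\ell_0,0)=\mathsf{rVal}^{0^+}(\ell_0,0)=0$.
4. $\mathsf{rVal}^p(\ell_0,0)\ge\min(h,\,2^{2^n}p)$ for $0<p\le1$, and $\mathsf{rVal}^p(\ell_0,0)=h$ for $2^{-2^n}\le p\le1$.

**Theorem 3.** There is a polynomial $q$ with the following property. Let $\mathcal G$ be a standard WTG of size $|\mathcal G|$, with constants in binary, and let $\mathsf{rVal}^{0^+}(\ell,0)$ be finite. Then, for $0<p\le2^{-q(|\mathcal G|)}$,
$$\mathsf{rVal}^p(\ell,0)\le\mathsf{rVal}^{0^+}(\ell,0)+2^{2^{q(|\mathcal G|)}}\,p .$$

The proofs proceed as follows.

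1. With small weights, we build value functions that oscillate $2^n$ times in one time unit (Section 3).
2. We use them to drive a cycle of five locations that halves the gain of Min at each oscillation. She then gains less than $2^{-2^n}$ per round, while a perturbation costs her $p$ per round (Section 4).
3. For the upper bound, we show that exponentially many moves suffice between two resets. A polyhedral argument then controls how errors accumulate across resets (Section 5).

## 3 Construction of Oscillating Value Functions

In this section and the next, fix $n$ and $p\in[0,1]$, and put $N=2^n$ and $K=3(n+4)^2$. We describe a valuation $x$ by the *remaining time* $y(x)=\max(1-x,0)$, which decreases as the players wait.

A *signal* is a $K$-Lipschitz function $f:[0,1]\to\mathbb R$ of $y$. For an integer $0\le r\le K$, let
$$(\mathrm{Sup}_rf)(y)=\max_{0\le y'\le y}\big(f(y')-r(y-y')\big),\qquad(\mathrm{Inf}_rf)(y)=\min_{0\le y'\le y}\big(f(y')+r(y-y')\big).$$
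These are again signals, and $\mathrm{Sup}_Kf=\mathrm{Inf}_Kf=f$.

**Definition 4.** A *circuit* is a sequence of signals $f_1,\dots,f_s$, each of one of the forms
$$0,\qquad\mathrm{Sup}_r\max(f,g),\qquad\mathrm{Inf}_r\min(f,g),\qquad y\mapsto ky+c+f(1),$$
where $f,g$ occur earlier in the sequence and $k,c$ are integers in $[-K,K]$.

Taking $r=K$ gives pointwise maxima and minima. We may also use negation, at the price of doubling $s$: it suffices to compute $-f_j$ alongside each $f_j$ by the dual instruction.

We turn a circuit into a game with one location $[f_j]$ per signal. Every non-target location $\ell$ receives an integer $\mathrm{cap}(\ell)$, with $\mathrm{cap}([f_j])=5+s-j$. Unless stated otherwise, a transition from $\ell$ has guard $[0,\mathrm{cap}(\ell)]$, weight $0$ and no reset.

- $[0]$ belongs to Max, has rate $0$, and leads to $\ell_0$ with a reset.
- $[\mathrm{Sup}_r\max(f,g)]$ belongs to Max, has rate $-r$, and leads to $[f]$ and $[g]$.
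- $[\mathrm{Inf}_r\min(f,g)]$ belongs to Min, has rate $r$, and leads to $[f]$ and $[g]$.
- $\ell=[ky+c+f(1)]$ belongs to Max and has rate $-K$. One transition has guard $[1,\mathrm{cap}(\ell)]$, weight $c$ and a reset, and leads to $[f]$. Another has guard $[0,1]$ and leads to an auxiliary location of Max, with rate $k$ and cap $2$. The only transition from there has guard $\{1\}$, weight $c$ and a reset, and leads to $[f]$.

A configuration $(\ell,x)$ is *legal* if $x\le\mathrm{cap}(\ell)-1$. Legal configurations are not deadlocks, and their successors are legal.

Suppose that the play stops at $\ell_0$, where a final amount $u$ is paid. Write $U_\ell(x)$ for the $p$-robust value of $(\ell,x)$ in this stopped game, minus $u$.

**Lemma 5.** On legal configurations, $f_j(y(x))\le U_{[f_j]}(x)\le f_j(y(x))+2Kjp$.

*Proof.* We use induction on $j$. The case of $[0]$ is clear.

Consider the second and third instructions. A player can pass from $y$ to any $y'\le y$ by waiting $y-y'$. Waiting beyond $x=1$ leaves $y$ unchanged and does not help the owner, by the sign of the rate. The lower bound follows when Max does not perturb. For the upper bound, a perturbation costs at most $Kp$ and changes the next signal by at most $Kp$.

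For the last instruction, $|k|\le K$ implies that Max gains nothing by waiting in $\ell$. Hence $U_\ell(x)=k\,y(x)+c+U_{[f]}(0)$. ∎

Circuits can produce small constants. If $a\in(0,1]$ is a constant signal and $2\le k\le K$, then $\mathrm{Sup}_0\min(y,\,a-(k-1)y)$ equals $a/k$ at $y=1$. So the constant $a/k$ takes $O(1)$ further instructions.

**Definition 6.** Let $a>0$ and let $\sigma\ge1$ be an integer. A signal $w$ is an *$(a,\sigma)$-wave with $m$ ramps* if there are times $0<\tau_1<\dots<\tau_m<\tau_{m+1}=1$, at least $2a$ apart, such that:

- $w=-a$ on $[0,\tau_1]$;
- from each $\tau_j$ with $j\le m$, $w$ moves from its current level $\mp a$ to $\pm a$ at a constant speed in $[\sigma,n+4]$, and stays there until $\tau_{j+1}$.

For an integer $1\le r\le\sigma$, the operator $\mathrm{Sup}_r$ slows the falling ramps to speed $r$, and $\mathrm{Inf}_r$ does the same to the rising ramps. A slowed ramp lasts $2a/r\le2a$, so it ends by the time the next one starts. Hence $\mathrm{Slow}_rw=\mathrm{Inf}_r\mathrm{Sup}_rw$ is the wave with the same times $\tau_j$ and all speeds equal to $r$.

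The next lemma borrows the usual frequency doubler of digital electronics, the exclusive-or of a signal with a delayed copy of itself.

**Lemma 7.** Let $w$ be an $(a,\sigma)$-wave with $m$ ramps, where $\sigma\ge2$. Put $\tilde w=\mathrm{Slow}_{\sigma-1}w$, $a'=a/K$, and
$$X=\min\big(\max(w,\tilde w),\max(-w,-\tilde w)\big).$$
Then $w'=\max(-a',\min(a',X))$ is an $(a',\sigma-1)$-wave with $2m$ ramps.

*Proof.* Outside the intervals $[\tau_j,\tau_j+2a]$ we have $w=\tilde w=\pm a$, so $X=-a$. Consider a ramp of speed $\sigma_j$, and let $r=\sigma-1$. Negating both $w$ and $\tilde w$ preserves $X$, so we may assume that the ramp rises. Then $w\ge\tilde w$, and for $0\le t\le2a$,
$$X(\tau_j+t)=\max\big(-a,\ \min(-a+\sigma_jt,\ a-rt)\big).$$
Put $t_1=(a-a')/\sigma_j$ and $t_2=(a-a')/r$. We have
$$t_2-t_1\ge\frac{a-a'}{(n+4)^2}\ge2a',\qquad t_2+2a'\le2a .$$
So $w'$ rises at speed $\sigma_j$ from $\tau_j+t_1$ and falls at speed $r$ from $\tau_j+t_2$, with the required spacing. ∎

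Clipping $(n+4)y-1$ to $[-1/K,1/K]$ gives a $(1/K,n+4)$-wave with one ramp. After $n+1$ applications of Lemma 7, a circuit of length $O(n)$ computes an $(a,3)$-wave $w$ with $2N$ ramps, where $a=K^{-n-2}$. We extend this circuit to compute
$$b=a/6,\qquad w_r=\mathrm{Slow}_rw\ \ (r=1,2,3),\qquad g=\min(w_1,w_3),$$
and their negations. From now on, $s=O(n)$ is its length.

*Remark.* For $p=0$, the value function of $[w]$ has more than $2^n$ pieces, although all constants are $O(n^2)$. The pseudo-polynomial bound on the number of cutpoints stated in [4, Theorem 6.6] therefore cannot hold as stated. We do not use that bound.

## 4 Transformation into a Sensitive Game

The game $\mathcal G_{n,h}$ consists of the circuit locations, one target, and the following seven locations. The default guards and weights are as above.

| Location | Owner | Rate | Cap | Transitions |
|---|---|---|---|---|
| $\ell_0$ | Min | $0$ | 2 | to the target with weight $h$; to $\ell_1$ with a reset |
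| $\ell_1$ | Min | $1$ | 2 | to $A$ with a reset |
| $A$ | Max | $0$ | 3 | to the target; to $[-b]$; to $P$ with guard $[0,1]$ |
| $P$ | Min | $1$ | 2 | to $[g]$; to $E$ |
| $E$ | Max | $-3$ | 3 | to $[-w_3]$; to $B$ |
| $B$ | Max | $0$ | 4 | to the target; to $[-b]$; to $Q$ with guard $[0,1]$ |
| $Q$ | Min | $1$ | 2 | to $[-w_2]$; to $A$ |

Again, legal configurations are not deadlocks, and their non-target successors are legal. The locations $A$ and $B$ act like the two latches of a master–slave register. Min's exits at $P$ and $Q$ ensure that information goes round the cycle only once per oscillation.

A *round* is the game played from $(A,0)$ and stopped at $\ell_0$ with final payment $u$. Let $\Phi_p(u)$ be its $p$-robust value, and let $\eta=(2Ks+5)p$.

**Proposition 8.** For every $u\ge0$,
$$0\le\Phi_p(u)-\big(u-2^{-N}\min(u,b)\big)\le(N+1)\eta .$$

*Proof.* Put $\theta_i=2^{-i}\min(u,b)$. We must show that $-\theta_N\le U_A(0)\le-\theta_N+(N+1)\eta$. All configurations below are legal, and we describe them by their remaining time $y$.

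For $1\le i\le N$, let $\alpha_i$ and $\beta_i$ be the starting times of the $i$-th rising and the $i$-th falling ramp of $w$. Define
$$z_i=\beta_i+a/3,\qquad J_i=[\alpha_i+5a/6,\ \beta_i+7a/18].$$
Let $o_i=\min J_i$ and $o_{N+1}=+\infty$. The signals $w_r$ and $g$ are $3$-Lipschitz and take values in $[-a,a]$. The speeds of their ramps give the following facts.

- **(W1)** Outside the intervals $J_i$, we have $g<-b$.
- **(W2)** On $J_i$, we have $w_2\ge b$ and $w_3(y)=\min(a,3(z_i-y))$.
- **(W3)** We have $w_2=-a$ on $[\alpha_i-a,\alpha_i]\cap[0,1]$. The interval $[z_i-a,\,z_i+b/6]$ lies in $J_i$, and $w_1\ge0$ on it.

*Lower bound.* Max does not perturb. His exits to the target and to $[-b]$ give $U_A,U_B\ge-\theta_0$ everywhere. Every successor of $P$ or $Q$ is thus worth at least $-a$. A delay of at least $a$ in $P$ or $Q$ therefore yields at least $0$, and we need only consider shorter delays.

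We show by induction on $i\ge1$ that $U_A\ge-\theta_i$ whenever $y\ge\beta_i+a$. Write $\theta=\theta_{i-1}$.

Consider $Q$ at $y=\alpha_i$, where Min waits until some $y'\ge\alpha_i-a$. The exit to $[-w_2]$ is worth at least $a$, by (W3). The move to $A$ is worth at least $-\theta$. This is already known if $i=1$, and otherwise it follows from $y'\ge\beta_{i-1}+a$. Since Max waits for free in $B$, we obtain $U_B\ge-\theta$ whenever $y\ge\alpha_i$.

Now consider $P$ at $y^*=z_i+\theta/6$, where Min waits until some $y'\in[y^*-a,y^*]$. By (W2) and (W3), $g(y')\ge-\theta/2$. If she moves to $E$ instead of $[g]$, there are two cases.

- If $y'\le z_i-\theta/3$, Max moves to $B$. The total is at least $y^*-y'-\theta\ge-\theta/2$.
- Otherwise Max moves to $[-w_3]$. The total is at least
$$y^*-y'+3(y'-z_i)=\theta/6+2(y'-z_i)\ge-\theta/2 .$$

Hence $U_A\ge-\theta_i$ for all $y\ge y^*$, which completes the induction. Since $\beta_N+a\le1$, we get $U_A(0)\ge-\theta_N$.

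*Upper bound.* By Lemma 5, (W1) and (W2), each of the following is at most $-\theta_0+\eta$:

- (a) the worth of the exits from $A$ and $B$ to the target and to $[-b]$;
- (b) $U_P$ outside the intervals $J_i$, since Min can move to $[g]$ at once;
- (c) $U_Q$ inside the intervals $J_i$, since Min can move to $[-w_2]$ at once.

We show by induction on $i\ge0$ that $U_P\le-\theta_i+(i+1)\eta$ whenever $y<o_{i+1}$. By (a), and because waiting only decreases $y$, the same bound then holds for $U_A$. The case $i=0$ is (b).

Let $i\ge1$ and $\theta=\theta_{i-1}$. For $y<o_i$, moving to $A$ at once gives $U_Q\le-\theta+i\eta+p$. By (c), this bound extends to all $y\le\max J_i$. By (a), it also holds for $U_B$ on that range. The rate $-3$ of $E$ offsets any increase of $-w_3$, so on that range
$$U_E\le\max(-w_3(y),-\theta)+i\eta+p .$$

By (b) and the induction hypothesis, it remains to bound $U_P$ for $y\in J_i$.

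- If $y\ge z_i+\theta/6$, Min moves to $[g]$ at once. By (W2), this yields at most $-\theta/2+\eta$.
- Otherwise she waits until $y'=\min(y,z_i-\theta/3)\in J_i$ and moves to $E$. The delay costs at most $\theta/2$, and $-w_3(y')\le-\theta$. The perturbation costs at most $p$ and raises $-w_3$ by at most $3p$. The total is at most $-\theta/2+i\eta+5p$.

Both bounds are at most $-\theta_i+(i+1)\eta$. Taking $i=N$ ends the proof. ∎

**Proof of Theorem 2.** Items 1 and 2 hold by construction. Every cycle passes through $A$, where Max can go to the target whenever he can move at all. He can thus bound the length of all plays. As all guards are bounded, no configuration has value $-\infty$, and the game is standard.

Let $u=\mathsf{rVal}^p(\ell_0,0)$. Min can go to the target from $\ell_0$, and Max can do so at the first visit to $A$, so $0\le u\le h$. Passing through $\ell_1$ costs exactly $p$ under optimal play. Hence
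$$u=\min\big(h,\ p+\Phi_p(u)\big).$$

From $u\le p+\Phi_p(u)$ and Proposition 8, we get
$$\min(u,b)\le2^N\big(p+(N+1)\eta\big).$$
The right-hand side is a constant multiple of $p$. So $u=0$ when $p=0$, and $u\to0$ as $p\to0$. This is item 3.

If $u<h$, then $u=p+\Phi_p(u)$, and Proposition 8 gives $2^Np\le\min(u,b)<1$. This proves both parts of item 4. ∎

**Corollary 9.** In the exact semantics of $\mathcal G_{n,h}$, every strategy of Min that guarantees weight at most $h-\frac12$ from $(\ell_0,0)$ has a conforming play with at least $2^{2^n}$ moves.

*Proof.* Let $u_k$ be the value when Min may enter $\ell_1$ at most $k$ times. Then $u_0=h$ and $u_{k+1}=\min(h,\Phi_0(u_k))\ge0$. By Proposition 8, $u_k\ge h-kb2^{-N}$. Since $b<\frac12$, the inequality $u_k\le h-\frac12$ forces $k\ge2^N$. ∎

## 5 Bounding the Effect of Perturbations

We now prove Theorem 3, with fresh notation. Fix a standard WTG $\mathcal G$, and let $W$ be the maximum of $1$ and the absolute values of its weights. *Exponential* means at most $2^{\mathrm{poly}(|\mathcal G|)}$.

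The first step is to express the robust value as an exact value. The copy game is designed for this purpose, but it needs an adjustment.

**Example 10.** Take two locations $\ell,\ell'$ of Max, and transitions from $\ell$ to $\ell'$ and from $\ell'$ to a target. Both have guard $[0,1)$ and no reset, and all weights are $0$. The robust value of $(\ell,0)$ is $0$. In the copy game [1, Definition 10], Max can jump to copy $1$ of $\ell'$ at valuation $1$, which is a deadlock. The exact value of the copy game is thus $+\infty$, contrary to [1, Theorem 12].

We keep the idea of [1] that Max may push the clock against a guard bound. However, we distinguish being just below the bound from being on it, and we close the regions as in [4].

Let $0=m_0<m_1<\dots$ list $0$ and the guard bounds. We use three kinds of *zones*, each with a *region* and a *support*.

| Zone | Region | Support |
|---|---|---|
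| point zone $m_i$ | $\{m_i\}$ | $\{m_i\}$ |
| open zone $(m_i,m_{i+1})$ | $(m_i,m_{i+1})$ | $[m_i,m_{i+1}]$ |
| late zone $m_{i+1}^-$ | $(m_i,m_{i+1})$ | $\{m_{i+1}\}$ |

Zones are ordered by $m_i<(m_i,m_{i+1})<m_{i+1}^-<m_{i+1}$.

**Definition 11.** The states of the *zone game* $\mathcal Z$ are the triples $(\ell,Z,\nu)$ with $\nu$ in the support of $Z$. The owner of $\ell$ chooses a transition from $\ell$ to some $\ell'$, a zone $Z'\ge Z$ whose region lies in the guard, and $\nu'\ge\nu$ in the support of $Z'$. Min must choose an open zone. The move costs the weight of the transition plus $\nu'-\nu$ times the rate of $\ell$. It leads to $(\ell',Z',\nu')$, or to $(\ell',0,0)$ after a reset. There are no perturbations.

Call $(\ell,Z)$ a *node*, and let $n$ be the number of nodes. The available transitions and zones depend only on the node. A node is *live* if Min can force a target from it, in which case she can do so within $n$ moves. Every move costs at most $c=W(M+1)$ in absolute value. Put $R=3nc$.

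**Lemma 12.** Let $k\ge1$ and $0<p\le1/(3k)$. Let $(\ell,Z,\nu)$ be a state with $\nu$ in the region of $Z$, and with $\nu<\sup Z-2kp$ if $Z$ is open. From $(\ell,\nu)$, in the $p$-robust semantics of $\mathcal G$, Min can imitate any of her strategies in $\mathcal Z$ from this state for up to $k$ moves. The two plays use the same transitions, and their costs differ by at most $4Wk^2p$.

Let $V_k$ be the value of $\mathcal Z$ when Min must reach a target within $k$ moves, and let $V=\inf_kV_k$.

A *subsolution* is a real function $X$ on live states that vanishes on targets and satisfies $X(s)\le\text{cost}+X(s')$ for the following moves $s\to s'$: all moves of Min between live states, and at least one move from each live state of Max. By induction on $k$, every subsolution is at most $V_k$, hence at most $V$.

**Proposition 13.** For every location $\ell$, $\mathsf{rVal}^{0^+}(\ell,0)=V(\ell,0,0)$. On live states, $V$ is a subsolution and $|V|\le R$.

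From now on, delete the nodes that are not live. This removes no move of Max from a live node. Let $L_0$ be the set of non-target locations $\ell$ such that $(\ell,0)$ is live, and let $v=(V(\ell,0,0))_{\ell\in L_0}$.

An *exit* is a move that enters a target or resets the clock. For $z\in\mathbb R^{L_0}$, let $\mathcal Z(z)$ be the zone game stopped at the first exit, with final payment $0$ at a target and $z_\ell$ after a reset into $\ell\in L_0$. Let $V_k^z$ be its value when Min must force an exit within $k$ moves.

**Lemma 14.** There is an exponential $\kappa\ge n$ such that, for every $z\in[-R,R]^{L_0}$, the function $V_\kappa^z$ is finite and satisfies the one-step optimality equations of $\mathcal Z(z)$.

Put $F(z)=(V_\kappa^z(\ell,0,0))_{\ell\in L_0}$. Suppose that $z$ lies in this box and $z\le F(z)$. Then Lemma 14 shows that $V_\kappa^z$, extended by $0$ on targets, is a subsolution. Therefore
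$$z\le F(z)\ \Longrightarrow\ z\le v.\tag{1}$$

**Lemma 15.** The box $[-R,R]^{L_0}$ is a finite union of polytopes on each of which $F$ is affine. The inequalities defining the polytopes, and the affine maps, have rational coefficients of exponential bit length.

The last step is an error bound in the style of Hoffman [5].

**Proof of Theorem 3.** Let $0<p\le1/(4W\kappa^2)$ and $u=(\mathsf{rVal}^p(\ell,0))_{\ell\in L_0}$. Proposition 13, and Lemma 12 with $k=n$, give $-R\le v\le u\le nc+1\le R$.

By Lemma 12, Min can imitate an optimal $\kappa$-move strategy of $\mathcal Z(u)$, and then play almost optimally after the reset. Hence $u\le F(u)+4W\kappa^2p$ in every coordinate. In other words, $(u,4W\kappa^2p)$ belongs to
$$\Omega=\{(z,e)\in[-R,R]^{L_0}\times[0,1]\ :\ z\le F(z)+e\}.$$

By Lemma 15, $\Omega$ is a finite union of polytopes in dimension at most $n+1$, defined by inequalities of exponential bit length. By Cramer's rule, the coordinates of their vertices have denominators at most some doubly exponential $C$.

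Consider a vertex $(z,e)$. If $e=0$, then $z\le v$ by (1). Otherwise $e\ge1/C$, and $z\le v+2R$. In both cases
$$z\le v+2RCe .$$
This inequality is linear, so it holds throughout each polytope, and hence on $\Omega$. We conclude that $u\le v+8RCW\kappa^2p$. By Proposition 13, this covers every non-target location with a finite robust value. ∎

## 6 Conclusion

For 1-clock WTGs with a bounded clock and no state of value $-\infty$, approaching the robust value within a constant requires a doubly exponentially small perturbation in the worst case, and such a perturbation suffices. Deadlocks explain the difference between the robust and exact values, but they do not govern the speed of convergence. In $\mathcal G_{n,h}$ none is reachable, and yet a controller with fewer than $2^n$ bits of timing precision loses $h$.

Our bounds match at the level of the number of exponentials. We have not determined the best polynomial in Theorem 3. They also concern precision rather than computation, and do not settle the complexity of the robust value problem.

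## A Proof of Lemma 12

Put $\mu_j=2(k-j)p$. After $j$ moves, Min keeps a state $(\ell,Z,\nu)$ of $\mathcal Z$ alongside the real configuration $(\ell,x)$, such that:

- $x$ lies in the region of $Z$;
- $-2kp\le x-\nu\le2jp$;
- $x<\sup Z-\mu_j$ if $Z$ is open.

These conditions hold initially and after each reset. The first one ensures that Max has a real move whenever he has a move in $\mathcal Z$.

Suppose that Max fires a transition at $x'$. Let $Z'$ be a zone whose region contains $x'$. If this region is an interval $(m,m')$, take the late zone when $x'\ge m'-\mu_{j+1}$ or when $Z$ is already that late zone. Take the open zone otherwise. Let $\nu'=\max(\nu,x')$ if $Z'$ is open, and let $\nu'$ be the only point of its support otherwise. This is a move of $\mathcal Z$, and $-2kp\le x'-\nu'\le0$.

Suppose that Min's strategy chooses $Z'=(m,m')$ and $\nu'$. In $\mathcal G$, she proposes
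$$x_1=\max\big(x,\ m+p,\ \min(\nu',m'-\mu_j)\big).$$
Since $(2k+1)p\le1$, we have $m<x_1\le m'-\mu_j$. Every $x'\in[x_1,x_1+p]$ thus lies in $(m,m'-\mu_{j+1})$, so the move is allowed. Moreover,
$$-\mu_j\le x'-\nu'\le\max(x-\nu,p)+p\le2(j+1)p .$$

In both cases the conditions are preserved. Corresponding delays differ by at most $4kp$, which gives the bound on the costs. ∎

## B Proof of Proposition 13

**Finiteness.** If $f$ is $W$-Lipschitz and $|r|\le W$, then
$$\nu\mapsto\min_{\nu\le\nu'\le m'}\big(r(\nu'-\nu)+f(\nu')\big)$$
is $W$-Lipschitz, and the same holds with a maximum. By induction, on each node, $V_k$ is either identically $+\infty$ or $W$-Lipschitz. The same argument applies to $V_k^z$. On live nodes, $V\le V_n\le nc$.

Letting $p\to0$ in Lemma 12 gives
$$\mathsf{Val}(\ell,\nu)\le\mathsf{rVal}^{0^+}(\ell,\nu)\le V(\ell,Z,\nu)$$
for every state with $\nu$ in the region of $Z$. Since $\mathcal G$ is standard, the Lipschitz bound shows that $V>-\infty$ on point zones and open zones.

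For late zones, induction on $k$ gives
$$V_k(\ell,m_{i+1}^-,m_{i+1})\ge V_k(\ell,(m_i,m_{i+1}),m_{i+1}).$$
Indeed, Min has no additional moves from the late zone, and Max can replace a move within the open zone by the same move within the late zone.

So $V$ is finite on live nodes, and $V_k\to V$ uniformly there. Hence $V$ is $W$-Lipschitz and satisfies the optimality equations, with all optima attained. In particular, it is a subsolution.

**The bound $V\ge-R$.** On each live node, $V$ ranges over an interval of length at most $c$, and $V=0$ on targets. Suppose that $\min V<-3nc$. Then the range of $V$ misses an interval of length more than $2c$ between $\min V$ and $0$.

Add $c$ to $V$ on all nodes below this gap. The subsolution inequalities could only be harmed by a move from below the gap to above it. But such a move costs at least $-c$, so its inequality holds. We obtain a subsolution that exceeds $V$ somewhere, which is impossible.

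**The inequality $\mathsf{rVal}^p(\ell,0)\ge V(\ell,0,0)$ for $p>0$.** To each configuration $(\ell,x)$ of the play, Max attaches a zone $Z$ whose region contains $x$. If $Z=m^-$ is late, he also ensures $x>m-p/2$. Let $\nu=m$ in that case, and $\nu=x$ otherwise. He monitors
$$\Psi=\text{cost so far}+V(\ell,Z,\nu)-W(\nu-x).$$

At his own locations, he takes an optimal move of $\mathcal Z$, say to $Z'$ and $\nu'$. He fires its transition at some $x'\ge x$ in the region of $Z'$, as close to $\nu'$ as he wishes, and attaches $Z'$ (or the zone $0$ after a reset). The term $W(\nu-x)$ covers the difference between the starting times. So he can make the decrease of $\Psi$ arbitrarily small.

When Min proposes $[x_1,x_1+p]$, he picks $x'>\nu$ in this interval, distinct from all $m_i$. This is possible because $\nu<x+p/2$. The open zone containing $x'$ is at least $Z$. Its region meets the guard, so it lies in the guard. This is therefore a move of Min in $\mathcal Z$, and $\Psi$ does not decrease.

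If the node is ever non-live, this strategy keeps it non-live, and no target is reached. Otherwise, Max allows $\Psi$ to decrease by at most $\varepsilon2^{-j}$ at move $j\ge1$. Every play that reaches a target then has weight at least $V(\ell,0,0)-\varepsilon$. ∎

## C Proof of Lemma 14

We adapt the backward sweep and the counting argument of [9] to negative weights, and finish with a switching strategy as in [4]. Since $z\ge v-2R$, induction on $k$ gives
$$V_k^z\ge V-2R\ge-3R.\tag{2}$$

We construct a solution $Y$ of the optimality equations, one zone at a time, starting from the last zone. Fix a zone $Z$, and let $m'$ be the largest point of its support.

The non-exit moves within $Z$ define *internal edges* between its nodes, with integer weights. By liveness, no cycle of internal edges consists only of nodes of Max. Exits fired in $Z$ are options of constant value. A move to a later zone amounts to waiting until $m'$ and then taking an option whose value is already known. We call these last two kinds of options *terminal*.

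**The right endpoint.** At time $m'$ we have a finite game of internal edges and terminal options. Iterate its min/max equations from $+\infty$. The iterates become finite by liveness. They are bounded below by $V(\cdot,m')$ minus a large constant. Let $Y(\cdot,m')$ be their limit, which solves the equations and dominates every subsolution of this finite game.

An option is *tight* if its value equals that of its node. When both players are restricted to tight options, Min can force a terminal option. Otherwise, slightly raising $Y$ on the nodes where she cannot would give a larger subsolution. Fix a positional strategy that does so. It has the following property.

> $(*)$ Every cycle of internal edges that respects Min's choices has weight at most $-1$.

Indeed, each edge $q\to q'$ of such a cycle satisfies $Y(q)\ge\text{weight}+Y(q')$. Not all these edges are tight, and weights are integers.

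**The sweep.** Suppose that $Z=(m,m')$ is open. Call $Y(\cdot,t)$ *admissible* if no internal edge, and no exit fired in $Z$, is strictly better for the owner of a node $q$ than $Y(q,t)$. This holds at $t=m'$.

Given an admissible vector at $t>m$, we give each node a label $\lambda(q)=(\rho(q),d(q))$. Here $\rho(q)$ is a rate or $0$, and $d(q)$ is a positive integer. Labels are ordered lexicographically. The options of $q$ are:

- waiting, with label $(\text{rate of }q,\,1)$;
- a tight exit fired in $Z$, with label $(0,1)$;
- a tight internal edge to $q'$, with label $\lambda(q')+(0,1)$.

We require $\lambda(q)$ to be the least of these labels at a node of Min, and the greatest at a node of Max.

Such a labelling is obtained by iterating from a top element. The iteration stops because labels are well-ordered. No node keeps the top element, since Min can always wait and there is no cycle of nodes of Max. Choose at each node an option that realises its label. Following the chosen edges decreases $d$ by one each time, so $d\le n$.

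Set
$$Y(q,\nu)=Y(q,t)+\rho(q)(t-\nu)\qquad\text{for }\nu\in[t',t],$$
where $t'\ge m$ is least such that $Y$ remains admissible. By the choice of labels, tight options do not become strictly better, so $t'<t$. The chosen edges and exits remain tight on $[t',t]$. If $t'>m$, repeat at $t'$. The new labelling $\lambda'$ differs from $\lambda$, since otherwise $t'$ would not be least.

**Counting the steps.** Let $\mu$ be the least label whose class of nodes differs under $\lambda$ and $\lambda'$. Consider the option chosen at a node $q$ under $\lambda$. It is still available at $t'$. If its label is at most $\mu$ under either labelling, then it is the same under both, because it depends only on labels below $\mu$.

It follows that a node with $\lambda(q)=\mu<\lambda'(q)$ belongs to Max, and that a node with $\lambda'(q)=\mu<\lambda(q)$ belongs to Min. For each label in increasing order, count the nodes of Min minus the nodes of Max that carry it. This vector strictly increases lexicographically at each step. So no labelling repeats, and the sweep reaches $m$ in at most $(n^2+n)^n$ steps.

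The choices on each piece $[t',t)$ also satisfy $(*)$. Evaluating $Y$ at an interior point shows that a cycle respecting them has weight at most $0$. If its weight is $0$, all its edges are tight at that point. Their slacks are affine and of constant sign, so they are tight on all of $[t',t]$. Then $\rho$ is constant along the cycle and $d$ strictly decreases, which is impossible.

**The strategy.** Call *phases* the pieces $[t',t)$ and the right endpoints of the zones. There are at most $T=n\big((n^2+n)^n+1\big)$ of them.

By the waiting options and admissibility, no move is better for its owner than $Y$. The owner attains $Y$ by following the chosen options, that is, by waiting until a phase prescribes a transition. So $Y$ solves the optimality equations, and therefore $Y\le V_k^z$ for all $k$.

Let Min play in this way. The cost so far plus $Y$ never increases. Consider $k$ moves without an exit, grouped by the phase in which they fire. Apart from its first move, each group is a path of internal edges that respects Min's choices in that phase. This path splits into simple cycles and fewer than $n$ other edges. By $(*)$, the total cost is at most
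$$WM+nTW-\frac{k-nT}{n}.$$
For an exponential $k$ that does not depend on $z$, this is at most $-5R-1$.

After these $k$ moves, Min switches to forcing a target. She reaches an exit within $n$ moves and pays at most $nc+R\le2R$ more. With $\kappa=k+n$, we obtain $V_\kappa^z\le\max(Y,-3R-1)$. By (2), $V_\kappa^z\le Y$, and so $V_\kappa^z=Y$. ∎

## D Proof of Lemma 15

Let $D$ be the product of all positive differences between elements of the set consisting of $0$ and the rates. It has polynomial bit length.

We construct finite sets $\Lambda_k$ of forms $\alpha(z)-\rho\nu$, where $\alpha$ is affine and $\rho$ is a rate or $0$. They will have the property that every finite value $V_k^z(q,\nu)$ equals some form of $\Lambda_k$ evaluated at $(z,\nu)$. Start with the final payments $0$ and $z_\ell$, and keep all forms from one step to the next.

For a fixed transition and zone, computing $V_{k+1}^z(q,\nu)$ means optimising a continuous piecewise affine function of $\nu'$ over a compact interval. An optimum is attained at $\nu'=\nu$, at some $m_i$, or at a point where two forms of different slopes meet. Such a point is
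$$\nu'=\frac{\alpha_1(z)-\alpha_2(z)}{\rho_1-\rho_2}.$$
Substituting any of these expressions yields a form of the same shape.

The coefficients in $\Lambda_k$ thus have common denominator $D^k$. If they are bounded by $\gamma$ in absolute value, then those in $\Lambda_{k+1}$ are bounded by $(4W+1)\gamma+2WM+W$. So the forms of $\Lambda_\kappa$ have exponential bit length.

Finally, $F$ is continuous, since changing the final payments by at most $\varepsilon$ changes the value by at most $\varepsilon$. Cut the box by all hyperplanes $\alpha(z)=\alpha'(z)$ arising from pairs of forms in $\Lambda_\kappa$. In the interior of a full-dimensional cell, distinct maps $\alpha$ take distinct values. By continuity, each coordinate of $F$ agrees with a single one of them on the whole closed cell. These cells are the required polytopes. ∎
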